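# Kernel ridge regression is a Gaussian sequence estimator: a non-asymptotic Wasserstein coupling

Claude

*Autonomous unpublished manuscript*

## Abstract

We study kernel ridge regression (KRR) on $n$ i.i.d. samples, allowing the number of effective degrees of freedom to be comparable to $n$. Misiakiewicz and Saeed proved, under concentration conditions on the kernel eigenfunctions, that KRR has nearly the same test error as a shrinkage estimator in a Gaussian sequence model. Their theorem compares one scalar statistic of the two estimators.

We prove that the estimators themselves are close. Under weaker conditions, they can be coupled so that their $L^2$ distance is, with high probability, a small fraction of the root test error. The bound is non-asymptotic and dimension-free, and it covers minimum-norm interpolation. It yields a deterministic equivalent for every Lipschitz functional of the fitted function. The proof combines leave-one-out identities with Stein's method along an Ornstein–Uhlenbeck flow.

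For inner-product kernels on the sphere, at every polynomial degree $\ell\ge2$, the coupling attains the rate that Misiakiewicz and Saeed obtained for the test error. For a quadratic kernel with $n=d^2$ samples, we show that our rate $n^{-1/4}$ is optimal up to logarithms.

## 1 Introduction

### 1.1 Background

Let $(u_i,y_i)_{i\le n}$ be i.i.d. copies of a pair $(u,y)$ with $0<\mathbb Ey^2<\infty$. Let $K$ be a positive semi-definite kernel with $\mathbb EK(u,u)<\infty$, and let $\mathcal H$ be its reproducing kernel Hilbert space. The KRR estimator is

$$\hat f_\lambda=\arg\min_{f\in\mathcal H}\Big\{\sum_{i\le n}(y_i-f(u_i))^2+\lambda\|f\|_{\mathcal H}^2\Big\},$$

understood as the minimum-norm solution when $\lambda=0$.

Write $K(u,u')=\sum_j\xi_j\psi_j(u)\psi_j(u')$, with $\xi_1\ge\xi_2\ge\dots>0$ and $(\psi_j)$ orthonormal in $L^2$. Set

$$\beta_{*,j}=\mathbb E[y\psi_j(u)],\qquad f_*=\sum_j\beta_{*,j}\psi_j,\qquad \varepsilon=y-f_*(u),\qquad \sigma_\varepsilon^2=\mathbb E\varepsilon^2 .$$

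The test error is $\mathcal R_{\rm test}=\|\hat f_\lambda-f_*\|_{L^2}^2+\sigma_\varepsilon^2$.

The effective regularization $\lambda_*>0$ solves $n-\lambda/\lambda_*=\sum_j\xi_j/(\xi_j+\lambda_*)$. It determines

$$T_j=\frac{\xi_j}{\xi_j+\lambda_*},\qquad \Upsilon_k=\frac1n\sum_jT_j^k,\qquad \mathsf R_n=\frac{\sum_j(1-T_j)^2\beta_{*,j}^2+\sigma_\varepsilon^2}{1-\Upsilon_2}.\tag{1}$$

The main theorem of Misiakiewicz and Saeed [MS24, Theorem 1] bounds $|\mathcal R_{\rm test}/\mathsf R_n-1|$ for a broad class of kernels with dependent, heavy-tailed eigenfunctions.

### 1.2 A Gaussian equivalent for the estimator

Formula (1) has a well-known interpretation [CM24]. Observe each coefficient $\beta_{*,j}$ in independent Gaussian noise of variance $\mathsf R_n/n$, and shrink it by $T_j$. This produces

$$\hat f^{\rm seq}=\sum_jT_j\Big(\beta_{*,j}+\sqrt{\mathsf R_n/n}\;g_j\Big)\psi_j,\qquad g_j\sim_{\rm iid}\mathsf N(0,1).\tag{2}$$

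The expected test error of $\hat f^{\rm seq}$ is exactly $\mathsf R_n$. Its random part has mean square norm $\Upsilon_2\mathsf R_n$.

We ask whether (2) describes the law of $\hat f_\lambda$ as a random element of $L^2$. When $\Upsilon_2\asymp1$, this requires a central limit theorem in about $n$ dimensions from $n$ samples. Such a statement can fail even for i.i.d. sums. A sum of $n$ random signed coordinate vectors of $\mathbb R^n$ lies in $\mathbb Z^n$, at distance of order $\sqrt n$ from a standard Gaussian vector (compare [Zha18]).

KRR presents two further difficulties. The empirical covariance does not concentrate, so the usual linearization is unavailable. Also, individual linear combinations of eigenfunctions can be far from Gaussian.

### 1.3 Summary of main results

**General assumptions.** Our conditions follow from those of [MS24]. We replace their tail bound for quadratic forms by a variance bound, and we allow the noise to depend on $u$.

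**Approximation guarantees.** Theorem 1 constructs a coupling such that, with high probability,

$$\|\hat f_\lambda-\hat f^{\rm seq}\|_{L^2}\le\widetilde O(\mathcal E_1+\mathcal E_2)\sqrt{\mathsf R_n},\qquad |\mathcal R_{\rm test}-\mathsf R_n|\le\widetilde O(\mathcal E_1)\,\mathsf R_n.$$

Here $\widetilde O$ hides powers of $\log n$. The term $\mathcal E_1$ is at most of the order of the rate in [MS24], and $\mathcal E_2$ decays polynomially in $n$. The first inequality is our main result. The second recovers their theorem up to logarithmic factors.

**Examples.** For concentrated features with power-law spectrum, the coupling error is negligible compared with the Gaussian part of (2). This holds for effective dimensions from polylogarithmic up to order $n$. On the sphere, with $d^{\ell-1/2}\le n\le d^{\ell+1/2}$ and $\ell\ge2$, the term $\mathcal E_2$ is absorbed by the rate of [MS24]. Proposition 1 gives a matching lower bound for a quadratic kernel.

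**Technical contributions.** Adding one sample moves the estimator by an explicit vector. After Gaussian smoothing, this move becomes a change of measure, which we expand in Wiener chaos. The linear term contains a random resolvent, and a second use of the same change of measure removes it. The higher terms are small because the moves caused by two independent samples are almost orthogonal.

**Organization.** Section 2 states the theorem, Section 3 treats the examples, and Section 4 derives deterministic equivalents. Section 5 outlines the argument, and the appendices contain the proofs.

### 1.4 Related literature

Formula (1) was derived heuristically in, for example, [BCP20]. It was proved asymptotically on the sphere in [XHM+22], and non-asymptotically in [CM24, MS24]. Recent work treats the risk of analytic spectral filters for concentrated features [Che26], and anisotropic local laws for dependent coordinates [FMPW26, MM26]. These results concern risks, spectra and bilinear forms of resolvents.

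For Gaussian designs, distributional comparisons with a sequence model follow from Gaussian min-max inequalities [MM21, CMW23]. Universality arguments extend them to independent entries [HS23] and independent blocks [LS24]. The closest result to ours is that of Han and Xu [HX23]. They treat Lipschitz functionals of ridge and ridgeless estimators when the whitened features have independent coordinates and the dimension is proportional to $n$. Polynomial eigenfunctions have no such independence.

For dependent features, [MoS22] proves universality of training and test errors, assuming approximately Gaussian projections. In [YLTL26], Gaussianity of the minimizer is adopted as an assumption in order to describe test scores. Gaussian couplings for KRR appear in [SV23], where the regularization is strong enough to linearize the estimator. We know of no earlier coupling for kernel features with effective dimension of order $n$.

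Several of our tools are borrowed. Bounding a Wasserstein distance along the Ornstein–Uhlenbeck flow goes back to [OV00, LNP15]. Controlling the velocity of that flow by a Hermite expansion of small moves is an idea of Bonis [Bon20]. Leave-one-out expansions are standard [EK18], and Lemma 2 adapts the method of [KM15]. The separation into low and high degrees follows [MS24].

## 2 Distribution of the kernel ridge regression estimator

### 2.1 Setting and definitions

Fix a cutoff $m$ no larger than the rank of $K$, with $m=\infty$ allowed. Define

$$\psi=(\psi_j(u))_{j\le m},\qquad \mathbf K_{>m}=\Big(\sum_{j>m}\xi_j\psi_j(u_a)\psi_j(u_b)\Big)_{a,b\le n},\qquad \lambda_+=\lambda+\sum_{j>m}\xi_j .$$

The spectrum enters our bounds through

$$\nu=1+\frac1{\lambda_+}\sum_{\eta n<j\le m}\xi_j,$$

where $\eta$ is the small constant in Theorem 1. For a common value of $\eta$, this is at most the parameter $\nu_{\lambda,\mathsf m}(n)$ of [MS24].

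### 2.2 Assumptions

**Assumption 1.** There are $\kappa\ge1$, $\beta'\ge\beta\ge2$, $\varphi\ge1$ and $\delta,p_2\ge0$ such that the following hold.

(a) *Low-degree features.* For all $q\ge2$, all vectors $v$, and all symmetric matrices $A$ with finitely many nonzero entries,

$$\|v^\top\psi\|_{L^q}\le\kappa q^{\beta/2}\|v\|,\tag{a1}$$

$$\operatorname{Var}(\psi^\top A\psi)\le\varphi^2\|A\|_F^2.\tag{a2}$$

(b) *High-degree features.* We have $n\xi_{m+1}\le\delta^2\lambda_+$, and with probability at least $1-p_2$,

$$\|\mathbf K_{>m}-(\lambda_+-\lambda)I_n\|\le\delta\lambda_+ .$$

If there is no high-degree part, take $\delta=p_2=0$.

(c) *Labels.* The remainder $y_+=y-\sum_{j\le m}\beta_{*,j}\psi_j(u)$ satisfies $\|y_+\|_{L^q}\le\kappa q^{\beta'/2}\|y_+\|_{L^2}$ for all $q\ge2$.

Assumptions 1 and 2 of [MS24] imply these conditions, by integrating tails and splitting $A$ into positive and negative parts. In their notation, one takes $\varphi=C\max(\varphi_1,1)$ and $\delta=\varphi_{2,n}\sqrt{n/r_\lambda}$. The constant $\kappa$ also depends on the ratio between the sub-Gaussian norm of the noise and $\sigma_\varepsilon$. A tail exponent below $2$ can always be increased to $2$.

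### 2.3 A master theorem

Define

$$\mathcal E_1=\frac{\nu^6\varphi}{\sqrt n}+\sqrt\nu\,\delta,\qquad \mathcal E_2=\nu^2\sqrt{\Upsilon_1}\;\zeta_0,\qquad \zeta_0=n^{-1/(2\beta)}+\Big(\frac{\min(m,n^{7/5})}{n^3}\Big)^{1/8}.$$

**Theorem 1 (Gaussian coupling for KRR).** *Let Assumption 1 hold and let $D\ge1$. There are $\eta\in(0,1/2)$, depending only on $(\kappa,\beta)$, and $c,C>0$, depending only on $(\kappa,\beta,\beta',D)$, with the following property. Suppose that*

$$n\ge C,\qquad \lambda_+\ge n^{-D}\xi_1,\qquad \mathcal E_1\le c.$$

*Then the training data and the Gaussian sequence in (2) can be defined on one probability space so that, with probability at least $1-n^{-D}-p_2$,*

$$\|\hat f_\lambda-\hat f^{\rm seq}\|_{L^2}\le\log^C(n)\,(\mathcal E_1+\mathcal E_2)\sqrt{\mathsf R_n},\tag{3}$$

$$|\mathcal R_{\rm test}-\mathsf R_n|\le\log^C(n)\,\mathcal E_1\,\mathsf R_n.\tag{4}$$

We make three comments.

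- In this notation, [MS24, Theorem 1] gives (4) with rate $\widetilde O(\nu^6\varphi/\sqrt n+\nu\delta)$, using their larger $\nu$. We do not track the power of the logarithm.
- The bounds are multiplicative, so they remain meaningful for noiseless problems with vanishing test error. They apply at $\lambda=0$ when the high-degree features supply enough regularization.
- We have $\Upsilon_1\le1$. The second term of $\zeta_0$ is always at most $n^{-1/5}$, and it is $O(n^{-1/4})$ when $m=O(n)$. We claim optimality only in the setting of Proposition 1.

## 3 Two classical examples

### 3.1 The case of concentrated features

Suppose that the entire eigenfunction vector satisfies (a1) with $\beta=2$ and (a2) with $\varphi\le\kappa$, and that the noise satisfies (c). Independent sub-Gaussian coordinates and convex concentration are both covered; see [MS24, Section 3.1].

**Corollary 1.** *If $n\ge C$, $\lambda\ge n^{-D}\xi_1$ and $\nu^6\le c\sqrt n$, there is a coupling under which, with probability at least $1-n^{-D}$,*

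$$\|\hat f_\lambda-\hat f^{\rm seq}\|_{L^2}\le\log^C(n)\Big\{\frac{\nu^6}{\sqrt n}+\frac{\nu^2\sqrt{\Upsilon_1}}{n^{1/5}}\Big\}\sqrt{\mathsf R_n}.$$

*If $K$ has rank at most $\kappa n$, the exponent $1/5$ can be replaced by $1/4$.*

This is Theorem 1 with $m$ equal to the rank. For example, take $\xi_j\asymp j^{-a}$ with $a>1$ and $n^{1-a}\le\lambda\le n$. Then $\nu=O(1)$ and

$$n\Upsilon_1\asymp n\Upsilon_2\asymp d_{\rm eff}:=(n/\lambda)^{1/a}.$$

The coupling error is therefore $\widetilde O(d_{\rm eff}^{-1/2}+n^{-1/5})$ times the size $\sqrt{\Upsilon_2\mathsf R_n}$ of the Gaussian part.

### 3.2 Inner-product kernels on the sphere

Let $u$ be uniform on the sphere of radius $\sqrt d$ in $\mathbb R^d$, and let $K(u,u')$ depend only on $u^\top u'$. Write $\mu_k$ for the sum of its eigenvalues on the spherical harmonics of degree $k$.

We use the conditions of [MS24, Theorem 2]. For an integer $L$ and a constant $C_L$, assume that

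$$\sum_k\mu_k\le C_L,\qquad \min_{k\le L}\mu_k\ge C_L^{-1},\qquad \sum_{k>L}\mu_k\ge C_L^{-1}.$$

Assume also that $\|f_*\|_{L^q}\le(C_Lq)^{L/2}\|f_*\|_{L^2}$ for $q\ge2$, and that the part of $f_*$ above degree $L$ has norm at least $\|f_*\|_{L^2}/C_L$. The noise is centered and independent of $u$, with sub-Gaussian norm at most $C_L\sigma_\varepsilon$.

**Corollary 2.** *Let $\ell\ge2$ be an integer, let $d^{\ell-1/2}\le n\le\min(d^{\ell+1/2},d^L)$, and let $\lambda\ge0$. There is $C=C(L,C_L,D)$ such that, for $d\ge C$, some coupling satisfies, with probability at least $1-n^{-D}$,*

$$\|\hat f_\lambda-\hat f^{\rm seq}\|_{L^2}\le\log^C(d)\Big\{\sqrt{\frac{d^{\ell-1}}n}+\sqrt{\frac n{d^{\ell+1}}}\Big\}\sqrt{\mathsf R_n}.$$

The expression in braces is the rate proved in [MS24, Theorem 2] for the test error alone. The next result shows that (3) can be sharp.

**Proposition 1 (Lower bound).** *Take $K(u,u')=(u^\top u')^2/d^2-1/d$, $n=d^2$, $\lambda=500$ and $f_*=0$. Let the noise be independent of $u$, with a fixed bounded law satisfying $\mathbb E\varepsilon=0$ and $\mathbb E\varepsilon^2=\mathbb E\varepsilon^3=1$. For large $d$, the right side of (3) is $\widetilde O(n^{-1/4})$. Moreover, for some $c>0$, every coupling satisfies*

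$$\mathbb E\|\hat f_\lambda-\hat f^{\rm seq}\|_{L^2}^2\ge c\,n^{-1/2},\qquad \mathbb P\big(\|\hat f_\lambda-\hat f^{\rm seq}\|_{L^2}\ge c\,n^{-1/4}\big)\ge c/n .$$

## 4 Deterministic equivalents for Lipschitz functionals

The map $g\mapsto\hat f^{\rm seq}$ is $\sqrt{\mathsf R_n/n}$-Lipschitz. Combining (3) with Gaussian concentration gives the following.

**Corollary 3.** *Under the conditions of Theorem 1, let $F:L^2\to\mathbb R$ be a deterministic $1$-Lipschitz functional. With probability at least $1-2n^{-D}-p_2$,*

$$|F(\hat f_\lambda)-\mathbb EF(\hat f^{\rm seq})|\le\log^C(n)\,(\mathcal E_1+\mathcal E_2)\sqrt{\mathsf R_n}.$$

No smoothness, convexity or separability of $F$ is required. We give three applications.

**Other losses and test distributions.** Take $F(f)=\mathbb E[\varpi(u,y)\,\mathcal L(y,f(u))]$, where $\mathcal L$ is Lipschitz in its second argument and $\varpi\in L^2$ is a density ratio. The deterministic equivalent is obtained by replacing $f(u)$ with a Gaussian variable of mean $\sum_jT_j\beta_{*,j}\psi_j(u)$ and variance $n^{-1}\mathsf R_n\sum_jT_j^2\psi_j(u)^2$.

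**Post-processing.** Take $F(f)=\|\mathcal T(f)-f_*\|_{L^2}$ for a Lipschitz map $\mathcal T$. This gives the error of KRR followed by soft thresholding in any basis, or by projection onto any closed convex class.

**Spectra of the fitted function.** On the sphere, write the degree-two part of $f$ as $u^\top Au$, with $A$ symmetric and traceless. For Lipschitz $\phi$, the Hoffman–Wielandt inequality shows that $F(f)=d^{-1}\operatorname{Tr}\phi(\sqrt d\,A)$ is Lipschitz. The fitted matrix therefore has approximately the spectral distribution of a deterministic matrix plus a multiple of a traceless GOE matrix. This conclusion uses the joint law of order $d^2$ coefficients.

## 5 Outline of the proofs

### 5.1 The truncated model

Assume $m<\infty$; Appendix B.3 removes this restriction. Let $\hat f_0$ be KRR with the first $m$ eigenfunctions, ridge $\lambda_+$, and the original labels. Let $\lambda_0>0$ solve $n-\lambda_+/\lambda_0=\sum_{j\le m}\xi_j/(\xi_j+\lambda_0)$. Put

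$$S_j=\frac{\xi_j}{\xi_j+\lambda_0},\quad S=\operatorname{diag}(S_j)_{j\le m},\quad \Lambda=I-S,\quad \upsilon_k=\frac{\operatorname{Tr}S^k}n,\quad \alpha=\frac{\lambda_+}{n\lambda_0}=1-\upsilon_1,$$

$$z=n^{-1/2}S^{1/2}\psi,\qquad e=y-\psi^\top S\beta_{*,\le m},\qquad \zeta=\varphi/\sqrt n .$$

Rescale the labels so that $\mathbb Ee^2=1-\upsilon_2$. The truncated version of (1) then equals $1$. Define

$$G=\Big(\Lambda+\alpha^{-1}\sum_iz_iz_i^\top\Big)^{-1},\qquad h=G\Big(\alpha^{-1}\sum_ie_iz_i-n\,\mathbb E[ez]\Big).\tag{5}$$

For $f=z^\top\vartheta$, the ridge penalty is $\alpha\,\vartheta^\top\Lambda\vartheta$. Also, $\bar\vartheta=n\mathbb E[yz]$ satisfies $e=y-z^\top\bar\vartheta$ and $n\mathbb E[ez]=\Lambda\bar\vartheta$. The minimizer is therefore $\bar\vartheta+h$, and

$$\hat f_0=\psi^\top\big(S\beta_{*,\le m}+n^{-1/2}S^{1/2}h\big).\tag{6}$$

Our task is to compare $h$ with $\mathsf N(0,S)$.

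**Notation.** Brackets $\langle\cdot\rangle$ and norms $\|\cdot\|_{L^q}$ refer to a fresh point $(u,y)$, with the training data held fixed. We write $\|\cdot\|$ for the Euclidean or operator norm, and $\|X\|_p=(\mathbb E\|X\|^p)^{1/p}$ for the norm over all randomness. For the fresh point, set

$$w=\frac1{\alpha+z^\top Gz},\qquad r=e-z^\top h,\qquad \rho=\langle r^2\rangle .$$

Thus $\rho$ is the test error of $\hat f_0$.

We use (5) with any number $k\ge0$ of samples, keeping $n$, $S$ and $\alpha$ fixed. Let $\Pi_k=1+|k-n|/\sqrt n$. We write $X\prec a$ if, for some constant $C$,

$$\|X\|_p\le(p\,\Pi_k)^Ca\qquad\text{for all }p\ge2\text{ and all sample sizes }k.$$

Such bounds can be multiplied, by Hölder's inequality. Let $N\sim\mathrm{Poisson}(n)$ be independent of the data. Since $\|\Pi_N\|_p\le Cp$, the bound $X\prec a$ implies $\|X\|_p\le p^Ca$ at both sample sizes $n$ and $N$. Constants depend only on $(\kappa,\beta,\beta',D)$ and may change between lines.

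### 5.2 Two estimates

Both propositions assume the conditions of Theorem 1.

**Proposition 2 (Leverage and test error).** *We have $\|w-1\|_{L^2}\prec\nu^3\zeta$ and $\rho-1\prec\nu^5\zeta$.*

**Proposition 3 (Approximate Stein identity).** *Let $p=(D+1)\log n$. There are constants $C_1,C$ such that the following holds. Let $P$ and $Q$ be deterministic diagonal matrices with*

$$0\preceq P\preceq I,\qquad \operatorname{Tr}P\le n^2,\qquad Q\succeq sI,\qquad s\ge\nu^2n^{-1/\beta}\log^{C_1}n .$$

*Compute $h$ from $N$ samples, let $g\sim\mathsf N(0,I_m)$ be independent, and set $Y=h+Q^{1/2}g$. Then*

$$\Big\|\frac{PS^{-1/2}}{\sqrt n}\,\mathbb E\big[h-SQ^{-1/2}g\,\big|\,Y\big]\Big\|_p\le\log^C(n)\Big\{\nu^6\zeta\Big(1+\frac1s\Big)+\frac{\nu^4\sqrt{\upsilon_1}}{s^{3/2}}\Big(\frac{\operatorname{Tr}P}{n^3}\Big)^{1/4}\Big\}.$$

### 5.3 Proof strategy

The conditional expectation in Proposition 3 would vanish if $h\sim\mathsf N(0,S)$. Up to a diagonal factor, it is the velocity of a flow that carries a smoothed version of $h$ to a Gaussian vector. Integrating it gives a Wasserstein bound.

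The Poisson sample size makes the leave-one-out identities exact: sums over training points become averages over a fresh point added to the same sample. Appendix A proves the two propositions. Appendix B constructs the flow, returns to $n$ samples, and restores the high-degree features.

## Appendix A. Proofs for the truncated model

In this appendix, expectations over the training data use sample size $N$ unless another size is specified.

### A.1 Preliminaries

**Leave-one-out identities.** By the Sherman–Morrison formula, adding the fresh point changes

$$G\ \text{ to }\ G-wGzz^\top G,\qquad h\ \text{ to }\ h+\Delta,\qquad \Delta=wrGz.\tag{7}$$

We will repeatedly use $w\le1/\alpha$ and $w\|Gz\|^2\le\|G\|$.

Let $G_i,w_i,r_i$ be computed with point $i$ removed from the sample and used as the fresh point. Then $\alpha^{-1}Gz_i=w_iG_iz_i$ and $e_i-z_i^\top h=\alpha w_ir_i$. Since $n\langle zz^\top\rangle=S$, equation (5) gives

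$$I=\Lambda G+\sum_iw_iz_iz_i^\top G_i,\qquad h=\sum_iw_ir_iz_i-n\langle rz\rangle.\tag{8}$$

Write $\mathcal D$ for the sample, $\omega_i$ for its points, and $\omega$ for the fresh point. The identity $k\,\mathbb P(N=k)=n\,\mathbb P(N=k-1)$ gives the Mecke formula

$$\mathbb E\sum_{i\le N}\Psi(\omega_i,\mathcal D\setminus\omega_i)=n\,\mathbb E\langle\Psi(\omega,\mathcal D)\rangle.\tag{9}$$

**Moment bounds.** For $q\ge2$,

$$\|v^\top z\|_{L^q}\le\frac{q^C\|S^{1/2}v\|}{\sqrt n},\qquad \big\|\|z\|\big\|_{L^q}\le q^C\sqrt{\upsilon_1},\qquad \|r\|_{L^q}\le q^C\sqrt\rho,\qquad \|e\|_{L^q}\le q^C.\tag{10}$$

The first bound is (a1), and the second follows from it by Minkowski's inequality. For the last two, both $r$ and $e$ are orthogonal sums of $y_+$ and a linear form in $\psi$, so (a1) and (c) apply.

For a matrix $A$ and a scalar function $\phi$ of the fresh point,

$$\|\langle\phi z\rangle\|\le\frac{\|\phi\|_{L^2}}{\sqrt n},\qquad \Big\|z^\top Az-\frac{\operatorname{Tr}(SA)}n\Big\|_{L^2}\le\zeta\|A\|,\tag{11}$$

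$$\|\langle\phi\,\psi z^\top\rangle\|_F\le|\langle\phi\rangle|+\zeta\|\phi\|_{L^2}.\tag{12}$$

The first bound in (11) is Bessel's inequality. The second follows from (a2), applied to the symmetric part of $S^{1/2}AS^{1/2}$, and $\|S^{1/2}\|_F\le\sqrt n$. For (12), duality in (a2) gives $\|\langle\phi(\psi\psi^\top-I)\rangle\|_F\le\varphi\|\phi\|_{L^2}$. Now multiply $\langle\phi\psi\psi^\top\rangle$ by $n^{-1/2}S^{1/2}$.

**Lemma 1.** *Let $F$ be a real symmetric statistic of the sample. If its change on adding the fresh point is $\prec a$, then $F-\mathbb EF\prec\sqrt n\,a$.*

*Proof.* Write $F_k$ for its value on the first $k$ points. Each Doob martingale difference of $F_n$ has $p$-norm at most $2\|F_n-F_{n-1}\|_p$. Burkholder's inequality gives $\|F_n-\mathbb EF_n\|_p\le p^C\sqrt n\,a$. Telescoping gives

$$\|F_k-F_n\|_p\le|k-n|(p\Pi_k)^Ca\le(p\Pi_k)^{C+1}\sqrt n\,a .$$

Averaging this over $k=N$ also gives $|\mathbb EF_N-\mathbb EF_n|\le C\sqrt n\,a$. ∎

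**Lemma 2.** *For sufficiently small $\eta$, we have $\alpha\ge1/(2\nu)$. With probability at least $1-e^{-cn}$, the bound $\|G\|\le4\nu\alpha/\eta$ holds at all sample sizes $k\ge n/2$. Moreover,*

$$\|G\|\prec\nu\alpha,\qquad \rho\prec\nu^2.$$

*Proof.* The equation for $\lambda_0$ gives $n\le\eta n+\nu\lambda_+/\lambda_0$, which proves the bound on $\alpha$. Put $\tau=\nu\lambda_+/(\eta n)\ge\lambda_0$ and

$$\Sigma=\operatorname{diag}(\xi_j)_{j\le m},\qquad x=\Sigma^{1/2}\psi,\qquad \tilde x=(\Sigma+\tau)^{-1/2}x .$$

Then $\mathbb E\|\tilde x\|^2\le2\eta n$. By (a1), we can choose $M_0=M_0(\kappa,\beta)$ so that $\phi(t)=\min(t^2,M_0^2)$ satisfies

$$\mathbb E\phi(v^\top\tilde x)\ge\mathbb E(v^\top\tilde x)^2-1/6\qquad\text{for all unit vectors }v.$$

Let $k=\lceil n/2\rceil$. Symmetrization and contraction give

$$\mathbb E\sup_{\|v\|=1}\Big\{\mathbb E\phi(v^\top\tilde x)-\frac1k\sum_{i\le k}\phi(v^\top\tilde x_i)\Big\}\le4M_0\sqrt{\frac{2\eta n}k}\le\frac16$$

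for small $\eta$. By the bounded differences inequality, the supremum is at most $1/3$ with probability at least $1-e^{-cn}$. On that event, $k^{-1}\sum_{i\le k}x_ix_i^\top+\tau\succeq(\Sigma+\tau)/2$. Since $\lambda_+\le n\tau$, it follows that

$$\sum_{i\le k}x_ix_i^\top+\lambda_+\succeq\frac{\lambda_+}{4\tau}(\Sigma+\lambda_0).$$

Now $G=(\lambda_+/\lambda_0)(\Sigma+\lambda_0)^{1/2}(\sum_ix_ix_i^\top+\lambda_+)^{-1}(\Sigma+\lambda_0)^{1/2}$. Hence $\|G\|\le4\tau/\lambda_0=4\nu\alpha/\eta$, and further samples only decrease $G$.

We always have $\|G\|\le\|\Lambda^{-1}\|\le2n^{D+1}$. Also, $n^{D+1}e^{-cn/p}\le p^C$, and $\Pi_k\ge\sqrt n/2$ for $k<n/2$. Together these prove $\|G\|\prec\nu\alpha$.

Finally, let $Z$ have rows $z_i^\top$. Since $\alpha^{-1}Z^\top Z\preceq G^{-1}$,

$$\|\alpha^{-1}GZ^\top\|^2\le\|G\|/\alpha\prec\nu.\tag{13}$$

Equations (5), (10) and (11) give $\|h\|\prec\nu\sqrt n$. Thus $\sqrt\rho\le1+\|h\|/\sqrt n\prec\nu$. ∎

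### A.2 Proof of Proposition 2

**Step 1: The leverage.** For $j=1,2$, let $\gamma_j=\operatorname{Tr}(S^jG)/n$. By (7), adding a point changes $\gamma_j$ by at most $\|G\|/n$. Lemmas 1 and 2 and (11) give

$$\|z^\top S^{j-1}Gz-\mathbb E\gamma_j\|_{L^2}\prec\nu\alpha\zeta.\tag{14}$$

With $\bar w=1/(\alpha+\mathbb E\gamma_1)$, it follows that $\|w-\bar w\|_{L^2}\prec\nu\zeta/\alpha$. By (8) and (9), for every $t>0$,

$$I=(\Lambda+tS)\,\mathbb EG+n\,\mathbb E\langle(w-t)zz^\top G\rangle.\tag{15}$$

Set $A_t=tS(\Lambda+tS)^{-1}$ and $\Phi(t)=\alpha t+\operatorname{Tr}(A_t)/n$. Then $\|A_t\|\le1$, $\Phi(1)=1$ and $\Phi'\ge\alpha$. Take $t=\bar w$ in (15), multiply by $A_{\bar w}$, and take the trace. Since $\bar w\,\mathbb E\gamma_1=1-\alpha\bar w$,

$$|\Phi(\bar w)-1|=\big|\mathbb E\langle(w-\bar w)z^\top GA_{\bar w}z\rangle\big|\le C\nu^2\zeta .$$

Therefore $|\bar w-1|\le C\nu^3\zeta$, which proves the first assertion.

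Next take $t=1$ in (15), multiply by $S^2$, and take the trace. This gives $|\mathbb E\gamma_2-\upsilon_2|\le C\nu^4\zeta$. With (14), we obtain

$$\|z^\top SGz-\upsilon_2\|_{L^2}\prec\nu^4\zeta.\tag{16}$$

**Step 2: Fluctuations of the test error.** Let $v=\langle rz\rangle$, so that $\|v\|\le\sqrt{\rho/n}$. Adding a point changes $\rho$ by

$$-2wr\,z^\top Gv+\Delta^\top S\Delta/n\prec\nu^3/n,$$

by (10) and Lemma 2. Lemma 1 gives $\rho-\mathbb E\rho\prec\nu^3/\sqrt n$. In particular, $\|\rho\|_2\le\mathbb E\rho+C$.

**Step 3: Mean of the test error.** Apply (9) to the second identity in (8), first directly and then after pairing it with $Sh$. Using (7), we get

$$\mathbb Eh=n\,\mathbb E\langle(w-1)rz\rangle,$$

$$\frac1n\mathbb E[h^\top Sh]=\mathbb E\langle(w-1)r\,z^\top Sh\rangle+\mathbb E\langle w^2r^2z^\top SGz\rangle .$$

We have $(h^\top Sh/n)^{1/2}=\|e-r\|_{L^2}\le1+\sqrt\rho$ and $(w+1)\|G\|\le2\|G\|/\alpha$. Apply Hölder's inequality over the fresh point, keeping $w-1$ in $L^2$. By Step 1, (10) and (16),

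$$|\langle ez\rangle^\top\mathbb Eh|+\Big|\frac1n\mathbb E[h^\top Sh]-\upsilon_2\,\mathbb E\rho\Big|\le C\nu^4\zeta(1+\mathbb E\rho).$$

Since $\rho=1-\upsilon_2-2\langle ez\rangle^\top h+h^\top Sh/n$ and $1-\upsilon_2\ge\alpha$, this implies

$$|\mathbb E\rho-1|\le C\nu^5\zeta(1+\mathbb E\rho).$$

For sufficiently small $c$ in Theorem 1, we conclude that $|\mathbb E\rho-1|\le C\nu^5\zeta$. Step 2 completes the proof. ∎

In particular, $\rho\prec1$ and $r\prec1$ from now on.

### A.3 Proof of Proposition 3

We use Nelson's inequality [Jan97, Chapter 5] in the following form. If the vector $V_k(g)$ belongs to the $k$-th Wiener chaos for each $k$, then

$$\Big(\mathbb E_g\Big\|\sum_kV_k\Big\|^p\Big)^{2/p}\le\sum_kp^k\,\mathbb E_g\|V_k\|^2.\tag{17}$$

The vector case follows from the scalar case because the Ornstein–Uhlenbeck operator is an averaging operator.

**Step 1: Truncation.** Since $r\prec1$, Markov's inequality at order $\log^3n$ gives a level $B=\log^Cn$ with $\mathbb P(|r|>B)\le e^{-\log^3n}$. Define

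$$\chi=\mathbf 1\{|r|\le B,\ \|G\|\le4\nu\alpha/\eta\}.$$

By Lemma 2 and the Poisson lower tail, $\mathbb P(\chi=0)\le2e^{-\log^3n}$. For any fixed $C$, the quantity $\mathbb P(\chi=0)^{1/(Cp)}$ is thus smaller than every fixed power of $1/n$.

Put $\tilde g=Q^{-1/2}g$. Multiply the first identity in (8) on the right by $\tilde g$, and insert the leave-one-out indicators $\chi_i$ into both sums. After multiplication by $n^{-1/2}PS^{-1/2}$, each omitted part has the form $\sum_i(1-\chi_i)\Psi_i$. Here $\|\Psi\|_{4p}\le n^C$, because $\|P\psi\|\prec n$, $s\ge1/n$ and $\nu\le n$. Hölder's inequality and (9) give

$$\Big\|\sum_i(1-\chi_i)\Psi_i\Big\|_p\le\|N\|_{2p}\,n^{1/(2p)}\,\|\Psi\|_{4p}\,\mathbb P(\chi=0)^{1/(4p)}\le\frac1n.$$

We discard these parts. Similarly, $\tilde w=\chi w$ satisfies

$$\big\|\,\|\tilde w-1\|_{L^2}\big\|_{4p}\le\nu^3\zeta\log^Cn.\tag{18}$$

**Step 2: Change of measure.** Let

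$$b=wQ^{-1/2}Gz,\qquad M=\exp\big(r\,b^\top g-r^2\|b\|^2/2\big).$$

By (7), adding the fresh point has the same effect on $Y$ as replacing $g$ by $g+rb$. Test against a bounded function of $Y$, apply (9), and translate $g$. This shows that

$$\mathbb E\Big[\sum_i\Psi(\omega_i,\mathcal D\setminus\omega_i,g)\,\Big|\,Y\Big]=n\,\mathbb E\big[\langle\Psi(\omega,\mathcal D,g-rb)\,M\rangle\,\big|\,Y\big].$$

Use this with $\Psi=\chi wrz$ and with $\Psi=\chi z\,b^\top g$. Write $\simeq$ for equality of conditional expectations given $Y$, up to the discarded parts. We obtain

$$h\simeq n\langle\chi wrz\,M\rangle-n\langle rz\rangle,\qquad \tilde g\simeq\Lambda G\tilde g+n\langle\chi z\,b^\top(g-rb)M\rangle.\tag{19}$$

Let $H_k(b)$ be the $k$-th Wick power of $b^\top g$. Then $\mathbb E_g[H_k(b)H_l(b')]=\mathbf 1_{k=l}\,k!\,(b^\top b')^k$, and

$$M=\sum_{k\ge0}\frac{r^k}{k!}H_k(b),\qquad b^\top(g-rb)M=\sum_{k\ge1}\frac{kr^{k-1}}{k!}H_k(b).$$

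On $\{\chi=1\}$, both $r$ and $b$ are bounded, so these series can be averaged term by term. Substituting in (19) gives

$$n^{-1/2}PS^{-1/2}(h-S\tilde g)\simeq\sum_{k\ge0}V_k,$$

where

$$V_0=P\langle(\tilde w-1)r\psi\rangle,$$

$$V_1=P\big[\langle(\tilde w^2r^2-1)\psi z^\top\rangle-S\langle(\tilde w-1)\psi z^\top\rangle\big]G\tilde g,$$

$$V_k=\frac1{k!}P\big\langle\chi\,(wr^{k+1}I-kr^{k-1}S)\,\psi\,H_k(b)\big\rangle\qquad(k\ge2).$$

In $V_1$, the leading terms have cancelled because $S-S^2-S\Lambda=0$. By conditional Jensen's inequality, it suffices to bound $\|\sum_kV_k\|_p$.

**Step 3: Degrees zero, one and two.** By duality and (a1), $\|V_0\|\le C\|\tilde w-1\|_{L^2}\|r\|_{L^4}$. Hence (18) gives

$$\|V_0\|_p\le\nu^3\zeta\log^Cn.$$

For $V_1$, we have $\|\tilde w^2r^2-1\|_{L^2}\prec\nu^2$ and

$$|\langle\tilde w^2r^2-1\rangle|\le|\rho-1|+4\nu\|\tilde w-1\|_{L^2}\|r\|_{L^4}^2 .$$

By (12), (18) and Proposition 2, the Frobenius norm of the square bracket in $V_1$ has $2p$-norm at most $\nu^5\zeta\log^Cn$. Since $\|GQ^{-1/2}\|\prec\nu/\sqrt s$, inequality (17) gives

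$$\|V_1\|_p\le\nu^6\zeta\,s^{-1/2}\log^Cn.$$

For $V_2$, apply (12) to $\phi$ times each coordinate of $z$ and sum the squares. With (10) and (11), this gives

$$\|\langle\phi\,\psi\otimes z\otimes z\rangle\|_F^2\le2\|\langle\phi z\rangle\|^2+2\zeta^2\langle\phi^2\|z\|^2\rangle\le C\zeta^2\|\phi\|_{L^4}^2 .$$

Take $\phi=\chi w^3r^3$ and $\phi=\chi w^2r$. Applying $Q^{-1/2}G$ to the last two tensor indices multiplies the Frobenius norm by at most $\|G\|^2/s$. Since $\|G\|^2/\alpha^3\prec\nu^3$, we get

$$\|V_2\|_p\le\nu^3\zeta\,s^{-1}\log^Cn.$$

**Step 4: Higher degrees.** Condition on the sample. We may assume $\|G\|\le4\nu\alpha/\eta$, since otherwise these terms vanish. The matrix $S$ is a contraction commuting with $P$. It therefore suffices to bound

$$V=\sum_{k\ge3}\frac1{k!}\langle\phi_kP\psi\,H_k(b)\rangle,\qquad\text{where }|\phi_k|\le\chi\,\nu(2B)^{k+1}.$$

Let primes refer to a second independent fresh point, and let the brackets average over both points. Put $\Theta=4pB^2|b^\top b'|$. By (17) and Hölder's inequality,

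$$\begin{aligned}(\mathbb E_g\|V\|^p)^{2/p}&\le4\nu^2B^2\big\langle|\psi^\top P^2\psi'|\,\Theta^3e^\Theta\big\rangle\\&\le4\nu^2B^2\sqrt{\operatorname{Tr}P}\;\langle\Theta^{12}\rangle^{1/4}\langle e^{4\Theta}\rangle^{1/4}.\end{aligned}\tag{20}$$

Here we used $\langle(\psi^\top P^2\psi')^2\rangle=\operatorname{Tr}P^4\le\operatorname{Tr}P$.

Let $v=S^{1/2}GQ^{-1/2}b'$ and $U=|v^\top\psi|/\|v\|$, with $U=0$ if $v=0$. The bounds on $w$ and $G$ give

$$\|b\|\le\frac C{\sqrt s}\min(\sqrt\nu,\ \nu\|z\|),\qquad |b^\top b'|\le\frac{C\nu\|b'\|\,U}{\sqrt{sn}} .$$

Consequently, with $\Xi=CpB^2\nu^2$,

$$\Theta\le\frac\Xi s\min\Big\{1,\ \frac U{\sqrt n},\ \frac{U\|z'\|}{\sqrt n}\Big\}.\tag{21}$$

Conditionally on the primed point, (a1) bounds the mean of $\exp(cU^{2/\beta})$ by a constant. Because $\beta\ge2$,

$$\min(1,U/\sqrt n)\le n^{-1/\beta}U^{2/\beta}.$$

For large enough $C_1$, the hypothesis on $s$ thus gives $\langle e^{4\Theta}\rangle\le C$. The last bound in (21), together with (10), gives $\langle\Theta^{12}\rangle^{1/12}\le C\Xi\sqrt{\upsilon_1}/(s\sqrt n)$. Substituting in (20),

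$$\|V\|_p\le\nu^4\upsilon_1^{3/4}s^{-3/2}\Big(\frac{\operatorname{Tr}P}{n^3}\Big)^{1/4}\log^Cn .$$

Since $\upsilon_1\le1$, this and Step 3 prove the proposition. ∎

## Appendix B. Proof of the master theorem

Keep $p=(D+1)\log n$, and let $W_p$ be the Euclidean Wasserstein distance of order $p$. We use the following consequence of [AGS08, Theorem 8.3.1]. If a random curve $(Z_t)$ in $\mathbb R^m$ is continuously differentiable, both pathwise and in $p$-th mean, then

$$W_p(Z_0,Z_{t_1})\le\int_0^{t_1}\big\|\mathbb E[\dot Z_t\mid Z_t]\big\|_p\,dt.\tag{22}$$

Indeed, the laws of $Z_t$ solve the continuity equation with velocity $\mathbb E[\dot Z_t\mid Z_t=\cdot\,]$.

### B.1 Coupling the truncated estimator

**Step 1: The flow.** Compute $h$ from $N$ samples. Set $\sigma=\nu^2\zeta_0\log^{C_1}n$ and $\bar S=S+\sigma^2I$. Define

$$Q_t=\bar Se^{2t\bar S^{-1}}-S\succeq(\sigma^2+2t)I,\qquad X_t=e^{-t\bar S^{-1}}\big(h+Q_t^{1/2}g\big).$$

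Then $X_0=h+\sigma g$, and $X_t\to\bar S^{1/2}g$ in $p$-th mean. Since $\dot Q_t=2\bar S^{-1}(Q_t+S)$,

$$\dot X_t=-\bar S^{-1}e^{-t\bar S^{-1}}\big(h-SQ_t^{-1/2}g\big).$$

Take $Z_t=n^{-1/2}S^{1/2}X_t$ and $P=(1+\sigma^2)S\bar S^{-1}\preceq I$. We have

$$\operatorname{Tr}P\le\min\{m,\ n(1+\sigma^{-2})\}\le2\min(m,n^{7/5}),$$

because $\sigma\ge n^{-1/5}$ whenever $m\ge n^{7/5}$. In particular, $(\operatorname{Tr}P/n^3)^{1/4}\le2\zeta_0^2$.

Conditioning on $Z_t$ is the same as conditioning on $h+Q_t^{1/2}g$. The integrand in (22) is therefore at most the bound in Proposition 3, with $s=\sigma^2+2t$, multiplied by

$$\pi(t)=(1+\sigma^2)^{-1}e^{-t/(1+\sigma^2)} .$$

This is a probability density bounded by $1$, so

$$\int_0^\infty\frac{\pi(t)\,dt}{\sigma^2+2t}\le C\log n,\qquad \int_0^\infty\frac{\pi(t)\,dt}{(\sigma^2+2t)^{3/2}}\le\frac1\sigma .$$

Removing the smoothing costs at most $\sigma\sqrt{p\upsilon_1}$ at each endpoint, since $\|\bar S^{1/2}-S^{1/2}\|\le\sigma$. We conclude that

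$$W_p\big(n^{-1/2}S^{1/2}h,\ n^{-1/2}Sg\big)\le\log^C(n)\big\{\nu^6\zeta+\nu^2\sqrt{\upsilon_1}\,\zeta_0\big\}.\tag{23}$$

**Step 2: Returning to $n$ samples.** Use a superscript for the sample size. For $j<k$, equation (5) gives

$$h^{(k)}-h^{(j)}=\alpha^{-1}G^{(k)}\sum_{j<i\le k}(e_i-z_i^\top h^{(j)})z_i .$$

Given the first $j$ points, the summands are i.i.d. Their mean has norm at most $(\rho^{(j)}/n)^{1/2}$, and each has norm $\prec\sqrt{\upsilon_1}$. Apply Burkholder's inequality with $\{j,k\}=\{n,N\}$, conditionally on $N$. This gives

$$\|h^{(N)}-h^{(n)}\|_p\le p^C\nu\big(1+n^{1/4}\sqrt{\upsilon_1}\big).$$

Since $\zeta\ge n^{-1/2}$ and $\zeta_0\ge n^{-1/4}$, the bound (23) also holds with exactly $n$ samples.

Choose an optimal coupling for that bound, and extend it to the training data using their conditional law given $h$. Add independent Gaussian coordinates $g_j$ for $j>m$. Define

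$$\hat f_0^{\rm seq}=\sum_{j\le m}S_j(\beta_{*,j}+n^{-1/2}g_j)\psi_j .$$

By (6), the $p$-norm of $\|\hat f_0-\hat f_0^{\rm seq}\|_{L^2}$ is at most the right side of (23).

### B.2 The high-degree features

These comparisons adapt those of [MS24, Appendix B] from risks to estimators. The condition $\mathcal E_1\le c$ allows us to assume that $\nu\delta^2$ is small.

**Step 1: The KRR estimators.** Let $\mathbf K_{\le m}$ be the truncated kernel matrix, and put

$$J=(\mathbf K_{\le m}+\lambda_+)^{-1},\qquad E=\mathbf K_{>m}-(\lambda_+-\lambda)I_n .$$

Work on the event in (b), where $\|JE\|\le\delta\le1/2$. The dual coefficients of $\hat f_0$ are $a_0=J\mathbf y$, and those of $\hat f_\lambda$ satisfy $a=a_0-JEa$. Hence $\|a\|\le2\|a_0\|$. The entries of $\lambda_+a_0$ are the training residuals $\alpha w_ir_i$, so

$$\|\lambda_+a_0\|_p\le p^C\sqrt n .$$

The low-degree part of $\hat f_\lambda-\hat f_0$ is the truncated fit to the label vector $-Ea$. By (13), its $L^2$ norm is at most $\delta\lambda_+\|a\|\sqrt{\|G\|/(n\alpha)}$. The high-degree part has squared norm at most

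$$\xi_{m+1}\,a^\top\mathbf K_{>m}a\le2\xi_{m+1}\lambda_+\|a\|^2\le2\delta^2\lambda_+^2\|a\|^2/n .$$

Outside a further event of probability $Cn^{-D-1}$, we therefore have

$$\|\hat f_\lambda-\hat f_0\|_{L^2}\le\sqrt\nu\,\delta\log^Cn.\tag{24}$$

**Step 2: The sequence estimators.** The solution $\lambda_*>0$ exists even at $\lambda=0$, because (b) then forces the rank of $K$ to exceed $n$. Using $\lambda_*T_j=\xi_j(1-T_j)$, we can write its equation as

$$n=\frac{\lambda'}{\lambda_*}+\sum_{j\le m}T_j,\qquad \lambda'=\lambda_+-\sum_{j>m}\xi_jT_j\in[(1-\delta^2)\lambda_+,\ \lambda_+].$$

The inclusion uses $\sum_jT_j\le n$ and $n\xi_{m+1}\le\delta^2\lambda_+$. Monotonicity gives $\lambda_*\le\lambda_0$, and then $\lambda'/\lambda_*\le\lambda_+/\lambda_0$. Thus $(1-\delta^2)\lambda_0\le\lambda_*\le\lambda_0$.

Set $S_j=0$ for $j>m$. For such $j$, we have $T_j\le\xi_{m+1}/\lambda_*\le2\delta^2$. For $j\le m$, we have $T_j-S_j=(1-\lambda_*/\lambda_0)T_j(1-S_j)$. In both cases,

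$$0\le T_j-S_j\le2\delta^2(1-S_j).$$

It follows that

$$\upsilon_1\le\Upsilon_1,\qquad 0\le\Upsilon_2-\upsilon_2\le4\delta^2,$$

$$\frac1n\sum_j(T_j-S_j)^2\le2\delta^2,\qquad \sum_j(T_j-S_j)^2\beta_{*,j}^2\le4\delta^4 .$$

The numerator in (1) lies between $(1-2\delta^2)^2\,\mathbb Ee^2$ and $\mathbb Ee^2$. Since $\mathbb Ee^2=1-\upsilon_2\ge1/(2\nu)$,

$$|\mathsf R_n-1|\le C\nu\delta^2.\tag{25}$$

Consequently, $\hat f^{\rm seq}-\hat f_0^{\rm seq}$ is a Gaussian element of $L^2$ with mean square norm at most $C\nu\delta^2$. The $p$-norm of its length is at most $C\sqrt{p\nu}\,\delta$.

### B.3 Concluding

Combine this last estimate with (23) and (24). Markov's inequality at order $p$, followed by (25), proves (3).

For (4), Proposition 2 at sample size $n$ gives $|\rho-1|\le\nu^5\zeta\log^Cn$ with probability at least $1-n^{-D-1}$. Also,

$$|\sqrt{\mathcal R_{\rm test}}-\sqrt\rho|\le\|\hat f_\lambda-\hat f_0\|_{L^2}.$$

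Together with (24) and (25), this proves (4). The total failure probability is at most $p_2+Cn^{-D-1}\le p_2+n^{-D}$.

Finally, suppose $m=\infty$, so that $\lambda>0$. Choose a large finite cutoff $m'$. Conditions (a1) and (a2) persist, and (c) holds with constant $2\kappa$ by orthogonality. Since $\sum_{j>m'}\xi_j\to0$, Markov's inequality gives (b) with $\delta=1/n$ and $p_2=n^{-D-1}$. Neither $\nu$ nor $\zeta_0$ increases, so the finite case applies. ∎

## Appendix C. Proofs for the examples

### C.1 Proof of Corollary 2

Take $m\le Cd^\ell$ to be the number of spherical harmonics of degree at most $\ell$. Spherical hypercontractivity [Bec92] gives (a1) with $\beta=\ell$. Under the conditions of Section 3.2, [MS24, Appendix C.3] verifies (a2), (b) and (c) with

$$\varphi\le Cd^{(\ell-1)/2}\log^\ell d,\qquad \delta\le C\sqrt{n/d^{\ell+1}}\,\log^{2\ell+3}d,\qquad p_2=n^{-D-1},\qquad \beta'=L.$$

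Moreover, $\lambda_+\ge1/C_L$ and $\nu\le1+C_L^2$. It remains to compare $\zeta_0$ with the claimed rate.

If $n\le d^\ell$, then $n^{-1/\ell}\le d^{\ell-1}/n$. Also $d^\ell/n^3\le(d^{\ell-1}/n)^4$, because $\ell\le3\ell-4$. Thus $\zeta_0\le C\sqrt{d^{\ell-1}/n}$.

If $n\ge d^\ell$, then $m\le Cn$, and $\zeta_0\le Cn^{-1/(2\ell)}\le C\sqrt{n/d^{\ell+1}}$.

Apply Theorem 1 with $D+1$ in place of $D$. ∎

### C.2 Proof of Proposition 1

The kernel has feature map $x=(uu^\top-I)/d$ in the space of traceless symmetric matrices, of dimension $m=(d+2)(d-1)/2$. Its covariance is $\xi I$, where $\xi=2/(d(d+2))$. For large $d$,

$$\|x\|_F\le1,\qquad \operatorname{Tr}x^3\ge\tfrac12,\qquad 1\le n\xi\le2,\qquad 1\le\mathsf R_n\le(1-m/n)^{-1}\le3.$$

As in Appendix C.1, Assumption 1 holds with $\beta=2$ and $\varphi\le C\sqrt d\log^2d$. Here $\delta=0$ and $\nu\le2$, which gives the upper bound.

**Step 1: The third moment.** Let $\mathbf H=\sum_ix_i\otimes x_i$ and $A_i=(\mathbf H+\lambda)^{-1}x_i$. The fitted parameter is the matrix $\hat\theta=\sum_i\varepsilon_iA_i$. We have $\|\lambda A_i\|_F\le1$ and

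$$\mathbb E\|\lambda A_i-x_i\|_F^2\le\lambda^{-1}\mathbb E\langle x_i,\mathbf Hx_i\rangle_F\le(1+n\xi)/\lambda\le3/\lambda .$$

The map $A\mapsto\operatorname{Tr}A^3$ is $3$-Lipschitz on the Frobenius unit ball. Therefore

$$\mathbb E\operatorname{Tr}\hat\theta^3=\sum_i\mathbb E\operatorname{Tr}A_i^3\ge\frac n{\lambda^3}\Big(\frac12-3\sqrt{3/\lambda}\Big)\ge cd^2 .$$

The parameter $\theta^{\rm seq}$ of $\hat f^{\rm seq}$ is a centered isotropic Gaussian matrix, with variance at most $3$ per coordinate. Hence $\mathbb E\operatorname{Tr}(\theta^{\rm seq})^3=0$.

**Step 2: The fourth moment.** We have $\sum_iA_i\otimes A_i=\mathbf H(\mathbf H+\lambda)^{-2}\preceq I$. For a unit vector $v\in\mathbb R^d$ and the standard basis $(\mathbf e_k)$,

$$\sum_i\|A_iv\|^2=\sum_{k\le d}\sum_i\langle A_i,\mathbf e_kv^\top\rangle_F^2\le d .$$

Expand the fourth power over the noise and use $\operatorname{Tr}(A_iA_jA_iA_j)\le\operatorname{Tr}(A_i^2A_j^2)$. This gives

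$$\mathbb E\operatorname{Tr}\hat\theta^4\le C\,\mathbb E\operatorname{Tr}\Big[\Big(\sum_iA_i^2\Big)^2\Big]\le Cd^3 .$$

The same calculation, with an orthonormal basis in place of the $A_i$, applies to $\theta^{\rm seq}$.

**Step 3: Concluding.** For symmetric matrices $A$ and $A'$,

$$|\operatorname{Tr}A^3-\operatorname{Tr}A'^3|\le C\|A-A'\|_F\big(\operatorname{Tr}A^4+\operatorname{Tr}A'^4\big)^{1/2}.$$

By Steps 1 and 2 and Cauchy–Schwarz, every coupling has $\mathbb E\|\hat\theta-\theta^{\rm seq}\|_F^2\ge cd$. Multiplying by $\xi$ gives

$$\mathbb E\|\hat f_\lambda-\hat f^{\rm seq}\|_{L^2}^2\ge c/d=c\,n^{-1/2}.$$

Since $\|A\|_F^4\le d\operatorname{Tr}A^4$, Step 2 also gives $\mathbb E\|\hat f_\lambda-\hat f^{\rm seq}\|_{L^2}^4\le C$. The Paley–Zygmund inequality yields the probability bound. ∎
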